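# The Restricted Isometry Property for α-Stable Projections: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Restricted Isometry Property (RIP) of Otero and Arce compares the $l_\alpha$ norm of a $k$-sparse vector in $\mathbb R^N$ with the $l_p$ quasi-norm of its image under a matrix of i.i.d. symmetric $\alpha$-stable entries, where $0<p<\alpha/2$. Their theorem asserts that, for $1\le\alpha\le2$, on the order of $k\log(eN/k)$ measurements suffice. This paper shows that the assertion is false whenever $\alpha<2$, and gives elementary proofs of what is true. The lower inequality holds with the asserted number of measurements for $1\le\alpha\le2$, by a short argument that uses no net. Both inequalities hold for $\alpha=2$, as was known. For $0<\alpha<2$, the number of measurements needed for both inequalities, with failure probability $\varepsilon\le1/2$, is $k(N/k)^\theta+(N/\varepsilon)^\theta$, where $\theta=p/(\alpha-p)$, up to factors that depend only on $\alpha$, $p$ and the distortion.

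***Index Terms*—** Restricted Isometry Property, $\alpha$-Stable Random Variables, Fractional Moments, Order Statistics, Compressed Sensing

## 1. INTRODUCTION

A projection with independent $\alpha$-stable weights encodes the $l_\alpha$ norm of a vector in the scale of its output, a fact used for dimensionality reduction in [1]. Compressed sensing asks for such a norm estimate to hold for all sparse vectors at once. In [2], Chartrand and Staneva obtained one for Gaussian matrices, with the output measured in $l_p$. In [3], Otero and Arce considered the stable version

$$(1-\delta)\|x\|_\alpha^p<\|\Omega x\|_p^p<(1+\delta)\|x\|_\alpha^p. \tag{1}$$

Their Theorem 1 states that a suitably scaled $M\times N$ stable matrix satisfies (1) on $k$-sparse vectors with high probability, provided that $1\le\alpha\le2$, $0<p<\alpha/2$ and $M\ge C_1k\log(N/k)+C_2k+C_3$.

**That theorem is false for every $\alpha<2$, so it cannot be proved at its stated strength.** The proof in [3] replaces a sum of heavy-tailed variables by its Gaussian approximation, and then applies a Gaussian tail bound. The central limit theorem does not justify this step. In fact, a single large entry of the matrix is enough to violate (1).

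Several earlier works are close to the corrected statement. In [4] and [5], $l_\alpha^k$ is embedded in spaces of proportional dimension by modifying stable variables. In [6], such a modified ensemble is shown to preserve the norms of sparse vectors, up to constant factors, with on the order of $k\log(eN/k)$ rows. Those matrices do not have i.i.d. stable entries. In [7], which quotes the theorem of [3] as established, the i.i.d. case is considered for $0<p<\alpha<1$. The number of rows given there grows as a power of $(eN/k)^k$. In the Euclidean setting, it is known that heavy tails obstruct the RIP [8], while lower bounds survive them [9], [10].

This paper proves the lower inequality of (1) in the full range claimed in [3], with the claimed number of rows. The proof needs only two moments and a finite union bound, and it uses neither a net nor the upper inequality. For $0<\alpha<2$ and $0<p<\alpha/2$, we also determine the order of the number of rows required for both inequalities. The Gaussian case is due to [2]. It is included with a brief proof along the usual lines, and no new method is claimed for it.

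## 2. α-STABLE PROJECTIONS AND THEIR TAILS

Throughout, $0<\alpha\le2$, $0<p<\alpha/2$, $0<\delta<1$, $0<\varepsilon\le1/2$ and $1\le k\le N$. In particular, $p<1$, so $|t|^p$ is subadditive. The letters $C,c$ denote positive constants that depend only on $\alpha,p,\delta$ and may change from line to line.

Let $Z$ have characteristic function $e^{-|t|^\alpha}$, and let $\Phi$ be an $M\times N$ matrix of independent copies of $Z$. Any other dispersion is absorbed by the scaling. Define

$$\mu=E|Z|^p,\qquad \nu=E|Z|^{2p},\qquad \Omega=(M\mu)^{-1/p}\Phi .$$

Let $S$ be the set of vectors with $\|x\|_\alpha=1$ and at most $k$ nonzero coordinates. A matrix *has the RIP* if it satisfies (1) for every $x\in S$. We also write

$$d=k\log(eN/k),\qquad q=\frac p\alpha<\frac12,\qquad \theta=\frac q{1-q}=\frac p{\alpha-p}<1 .$$

Note that $k\le d$, $\log N\le d$ and $\binom Nk\le e^d$.

Three standard facts about stable laws are needed. First, $Z$ has a density. Second, multiplying characteristic functions shows that, for fixed $x\in S$, the coordinates of $\Phi x$ are independent copies of $Z$. Third, if $\alpha<2$, then $t^\alpha P(|Z|>t)$ has a finite positive limit as $t\to\infty$ [11, Property 1.2.15]. Hence there are $a,A>0$, depending only on $\alpha$, such that

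$$P(|Z|^\alpha>t)\le \frac At\quad(t>0),\qquad P(|Z|^\alpha>t)\ge \frac at\quad(t\ge1). \tag{2}$$

In particular, $\mu$ and $\nu$ are finite.

The counterexample follows at once. Let $\alpha<2$ and $k=1$. The upper inequality of (1), applied to the coordinate vectors, forces all $MN$ entries to satisfy $|\Phi_{ij}|^p<2\mu M$. Once $2\mu M\ge1$, (2) shows that this has probability at most

$$\exp\!\big(-aMN(2\mu M)^{-1/q}\big).$$

If $M$ is of order $\log N$, this tends to **zero** as $N\to\infty$. Part (d) of the theorem below shows that no other deterministic scaling helps.

## 3. SHARP RIP BOUNDS FOR α-STABLE MATRICES

**Theorem 1.** *Let $0<p<\alpha/2$, $0<\delta<1$, $0<\varepsilon\le1/2$ and $1\le k\le N$, and put*

$$M_*=k(N/k)^\theta+(N/\varepsilon)^\theta .$$

*There are $C,c>0$, depending only on $\alpha,p,\delta$, for which the following hold.*

*(a) If $1\le\alpha\le2$ and $M\ge C(d+\log(1/\varepsilon))$, then with probability at least $1-\varepsilon$ the lower inequality of (1) holds for all $x\in S$.*

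*(b) If $\alpha=2$ and $M\ge C(d+\log(1/\varepsilon))$, then $\Omega$ has the RIP with probability at least $1-\varepsilon$.*

*(c) If $0<\alpha<2$ and $M\ge CM_*$, then $\Omega$ has the RIP with probability at least $1-\varepsilon$.*

*(d) If $0<\alpha<2$ and some deterministic multiple of $\Phi$ has the RIP with probability at least $1-\varepsilon$, then $M\ge cM_*$.*

In (a) and (b) one may take $\varepsilon=\frac12e^{-sd}$ for any fixed $s\ge1$. The condition on $M$ then has the form $M\ge C_1k\log(N/k)+C_2k+C_3$, and the failure probability is below both $N^{-s}$ and $1/\binom Nk$. Thus these two parts have the full strength asked for in [3].

The proof is organized in four lemmas. The first gives (a) and is independent of everything else. The second bounds the order statistics of heavy-tailed variables, and the third applies it twice to control the large terms of $\Phi x$. The fourth gives (d). Two routine tools, a net and a Chernoff bound, are proved in the appendices.

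The first lemma combines two familiar ideas. One is that a concave function is minimized at a vertex, as used for $l_p$ minimization in [12]. The other is to condition on the few samples that determine a candidate, as in sample compression [13].

**Lemma 1.** *Let $1\le\alpha\le2$, $b=\delta^2\mu^2/(8\nu)$ and $M\ge2k/\delta$. The probability that the lower inequality of (1) fails for some $x\in S$ is at most $e^d(2/b)^ke^{-bM/2}$.*

**Proof:** Almost surely, every square submatrix of $\Phi$ is nonsingular. For each set $T$ of $k$ columns and each set $I$ of $k-1$ rows, there is then a vector $v_{T,I}\in S$, unique up to sign, that is supported in $T$ and annihilated by the rows in $I$.

It suffices to check these finitely many vectors. Indeed, let $x\in S$ be supported in $T$, and choose signs $\sigma_i$ with $\sigma_i(\Phi x)_i\ge0$. The cone

$$\{z\in\mathbb R^T:\ \sigma_i(\Phi z)_i\ge0\text{ for all }i\}$$

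contains $x$ and contains no line. A polyhedral cone in $\mathbb R^k$ without lines is generated by its extreme rays, and on each such ray $k-1$ independent constraints are equalities [14, Ch. 8]. Therefore $x=\sum_\ell t_\ell v_\ell$, where $t_\ell>0$ and each $v_\ell$ is a vector $\pm v_{T,I}$ in the cone.

The triangle inequality in $l_\alpha$ gives $\sum_\ell t_\ell\ge1$. The vectors $\Phi v_\ell$ lie in one orthant, where $\|\cdot\|_p$ is superadditive by the reverse Minkowski inequality. Hence

$$\|\Phi x\|_p\ge\sum_\ell t_\ell\|\Phi v_\ell\|_p\ge\min_{T,I}\|\Phi v_{T,I}\|_p .$$

Now fix $T$ and $I$, and condition on the rows in $I$. This fixes $v_{T,I}$, so the other $n=M-k+1\ge(1-\delta/2)M$ coordinates of $\Phi v_{T,I}$ are independent copies of $Z$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, Markov's inequality with $\lambda=\delta\mu/(2\nu)$ gives

$$P\big(\|\Phi v_{T,I}\|_p^p\le(1-\delta)M\mu\big)\le e^{\lambda(1-\delta)M\mu-n\lambda\mu+n\lambda^2\nu/2}\le e^{-bM}.$$

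Finally, $b<1$ and $\binom M{k-1}(b/2)^{k-1}\le(1+b/2)^M\le e^{bM/2}$. So there are at most $e^d(2/b)^ke^{bM/2}$ pairs $(T,I)$, and the union bound finishes the proof. ∎

Comparing heavy-tailed order statistics with a deterministic profile is a classical device [4], [5]. The next version records the deviation from the profile in one random variable, whose tail is of the same kind as the original tails.

**Lemma 2.** *Let $Y_1,\dots,Y_n\ge0$ be independent, with $P(Y_i>t)\le A/t$ for all $t>0$. Let $Y_1^*\ge\dots\ge Y_n^*$ be their decreasing rearrangement. There is a function $B\ge0$ of $Y_1,\dots,Y_n$ such that $P(B>u)\le1/u$ for all $u>0$, and*

$$Y_r^*\le4eAn\max(1/r,\ 2^{-r}B)\qquad(1\le r\le n).$$

**Proof:** Put $\xi_r=rY_r^*/(4eAn)$. For $v\ge1$,

$$P(\xi_r>v)\le\binom nr\Big(\frac r{4env}\Big)^r\le(4v)^{-r}\le\frac{4^{-r}}v .$$

Let $B=\max_r2^r\xi_r\mathbf 1\{\xi_r>1\}$. Then $\xi_r\le\max(1,2^{-r}B)$, which gives the bound on $Y_r^*$. Also,

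$$P(B>u)\le\sum_rP\big(\xi_r>\max(1,2^{-r}u)\big)\le\sum_r\frac{2^{-r}}u\le\frac1u. \qquad ∎$$

For $L>0$, separate the small and large terms of $(\Phi x)_i$ by defining

$$U_i(x)=\sum_jx_j\Phi_{ij}\mathbf 1\{|x_j\Phi_{ij}|^\alpha\le L\},\qquad V_i(x)=\sum_j|x_j\Phi_{ij}|^p\mathbf 1\{|x_j\Phi_{ij}|^\alpha>L\}.$$

Subadditivity gives

$$\big|\,|(\Phi x)_i|^p-|U_i(x)|^p\big|\le V_i(x). \tag{3}$$

**Lemma 3.** *Let $\alpha<2$. There is a constant $C_0$, depending only on $\alpha$ and $p$, such that with probability at least $1-\varepsilon/2$, for all $x\in S$ and $L>0$,*

$$\frac1M\sum_iV_i(x)\le8eAL^{q-1}+C_0(M_*/M)^{1-q}.$$

**Proof:** Apply Lemma 2 to $|\Phi_{1j}|^\alpha,\dots,|\Phi_{Mj}|^\alpha$ for each column $j$. This gives independent variables $B_1,\dots,B_N$. Write $K=4eAM$ and $w_j=|x_j|^\alpha$, so that $\sum_jw_j=1$.

The function $g(t)=t^q\mathbf 1\{t>L\}$ is nondecreasing, and $g(\max(s,t))\le g(s)+t^q$. The contribution of column $j$ to $\sum_iV_i(x)$ is therefore at most

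$$\sum_{1\le r<Kw_j/L}\Big(\frac{Kw_j}r\Big)^q+\sum_{r\ge1}(2^{-r}Kw_jB_j)^q\le\frac{Kw_jL^{q-1}}{1-q}+\frac{(Kw_jB_j)^q}{2^q-1}.$$

Here we used $\sum_{1\le r\le R}r^{-q}\le R^{1-q}/(1-q)$. Summed over $j$, the first terms give at most $8eAML^{q-1}$.

At most $k$ of the $w_j$ are nonzero, so Hölder's inequality gives

$$\sum_j(w_jB_j)^q\le\Big(\sum_{r\le k}(B_r^*)^\theta\Big)^{1-q}.$$

The right side does not depend on $x$. Apply Lemma 2 once more, now to $B_1,\dots,B_N$ with $1$ in place of $A$. The resulting variable $B$ is at most $2/\varepsilon$ with probability at least $1-\varepsilon/2$. On that event, since $\theta<1$,

$$\sum_{r\le k}(B_r^*)^\theta\le(4eN)^\theta\Big(\frac{k^{1-\theta}}{1-\theta}+\frac{(2/\varepsilon)^\theta}{2^\theta-1}\Big).$$

This is at most a constant times $M_*$. The second terms thus sum to at most $C_0M^qM_*^{1-q}$. Dividing by $M$ proves the lemma. ∎

**Lemma 4.** *Let $\alpha<2$. If $\lambda$ is deterministic and $\lambda\Phi$ has the RIP with probability at least $1-\varepsilon$, then $M\ge c(N/\varepsilon)^\theta$ and $M\ge ck(N/k)^\theta$.*

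**Proof:** Let $\mathcal E$ be the event that $\lambda\Phi$ has the RIP, so $P(\mathcal E)\ge1/2$. By Markov's inequality, $\|\Phi e_1\|_p^p\le4M\mu$ with probability at least $3/4$. These two events intersect, so $|\lambda|^{-p}\le4M\mu/(1-\delta)$. With $D=\max(1,8\mu/(1-\delta))$, it follows that on $\mathcal E$

$$\|\Phi x\|_p^p\le DM\qquad\text{for all }x\in S. \tag{4}$$

Taking coordinate vectors in (4) gives $|\Phi_{ij}|^\alpha\le(DM)^{1/q}$ for every entry. By (2),

$$e^{-2\varepsilon}\le1-\varepsilon\le P(\mathcal E)\le\exp\!\big(-aMN(DM)^{-1/q}\big).$$

Since $1/q-1=1/\theta$, this is the first bound.

For the second, note that $M\ge k$, because the RIP makes any $k$ columns linearly independent. Take $k$ disjoint blocks of $\lfloor M/k\rfloor\ge M/(2k)$ rows. In block $\ell$, choose an entry of largest absolute value $m_\ell$. Let $T$ be a set of $k$ columns containing all the chosen entries, and consider the $2^k$ vectors $x\in S$ with coordinates $\pm k^{-1/\alpha}$ on $T$.

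If $(i,j)$ is the entry chosen in block $\ell$, changing the sign of $x_j$ changes $(\Phi x)_i$ by $2k^{-1/\alpha}m_\ell$. Hence $|(\Phi x)_i|\ge k^{-1/\alpha}m_\ell$ for at least half of these vectors. The chosen rows are distinct, so averaging (4) gives, on $\mathcal E$,

$$\sum_\ell m_\ell^p\le2k^qDM=\frac k2\,t^q,\qquad\text{where } t=k(4DM/k)^{1/q}\ge1 .$$

On $\mathcal E$, at least $k/2$ blocks therefore have $m_\ell^\alpha\le t$. The expected number of such blocks is thus at least $k/4$. By (2), it is at most $k\exp(-aMN/(2kt))$. Hence $aMN/(2kt)\le\log4$, which rearranges to $M/k\ge c(N/k)^\theta$. ∎

**Proof of Theorem 1.** Part (a) follows from Lemma 1 whenever

$$M\ge\frac2b\Big(d+k\log\frac2b+\log\frac1\varepsilon\Big).$$

This condition includes $M\ge2k/\delta$, because $b\le\delta$. Part (d) follows from Lemma 4.

For (b) and (c), put $\eta=\delta/5$. Appendix A provides a fixed set $\mathcal N\subset S$, with at most $e^{Cd}$ points, such that the RIP follows from

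$$\Big|\frac1M\|\Phi y\|_p^p-\mu\Big|\le3\eta\mu\qquad\text{for all }y\in\mathcal N. \tag{5}$$

If $\alpha=2$, then $Ee^{|Z|^p}\le e\,Ee^{|Z|}<\infty$. By Appendix B, (5) fails at a given $y$ with probability at most $2e^{-cM}$. A union bound over $\mathcal N$ proves (b).

Now let $\alpha<2$, and fix $L$ so that $8eAL^{q-1}\le\eta\mu/2$. For $y\in S$, (2) gives $P(|y_j\Phi_{ij}|^\alpha>t)\le A|y_j|^\alpha/t$. Integrate this tail and sum over $j$. Writing $X_j$ for the summands of $U_i(y)$, one obtains

$$EV_i(y)\le\frac{AL^{q-1}}{1-q}\le\eta\mu,\qquad \sum_jEX_j^2\le\frac{2A}{2-\alpha}L^{2/\alpha-1}. \tag{6}$$

The $X_j$ are independent, symmetric and bounded by $L^{1/\alpha}$. Since $\cosh u\le1+u^2e^{|u|}$,

$$Ee^{|U_i(y)|^p}\le2e\prod_jE\cosh X_j\le2e\exp\Big(e^{L^{1/\alpha}}\sum_jEX_j^2\Big)\le C .$$

Next, $d+\log(1/\varepsilon)\le M_*/\theta$, because $\log(eu)\le u^\theta/\theta$ for $u\ge1$. Thus, if $M\ge CM_*$, Appendix B and a union bound show that with probability at least $1-\varepsilon/2$

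$$\Big|\frac1M\sum_i|U_i(y)|^p-E|U_1(y)|^p\Big|\le\eta\mu\qquad\text{for all }y\in\mathcal N.$$

By (3) and (6), $E|U_1(y)|^p$ is within $\eta\mu$ of $\mu$. By (3) and Lemma 3, after enlarging $C$, with probability at least $1-\varepsilon/2$ the average of the $|U_i(y)|^p$ is within $\eta\mu$ of $\frac1M\|\Phi y\|_p^p$ for all $y\in S$. Adding the three errors gives (5), which proves (c). ∎

For example, Cauchy measurements with $p=1/3$ require on the order of $\sqrt{kN}+\sqrt{N/\varepsilon}$ rows. Reading the theorem of [3] as a statement about one fixed vector does not rescue it either. For fixed $x\in S$, the vector $\Phi x$ has the law of a single column, so part (d) with $N=k=1$ gives $M\ge c\varepsilon^{-\theta}$. When $\alpha<2$, a failure probability that is a negative power of $N$ is therefore impossible with $O(\log N)$ rows.

## 4. CONCLUSIONS

For $0<p<\alpha/2$, the number of measurements asserted in [3] is sufficient for the lower inequality when $1\le\alpha\le2$, and for both inequalities only when $\alpha=2$. When $\alpha<2$, the largest entries of the matrix force a polynomial dependence on $N$, whose order is given by Theorem 1. The exponent $\theta$ tends to zero with $p$, in agreement with the expectation in [3] that a small $p$ helps, although the constants here depend on $p$. Parts (c) and (d) also cover $0<\alpha<1$, a range left open in [3]. No attempt has been made to optimize the dependence on $\delta$.

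## 5. APPENDIX A

The following is the usual net argument, in the form used for quasi-norms in [4], [6].

**Lemma 5.** *Let $\eta=\delta/5$. There is a set $\mathcal N\subset S$, with at most $e^d(3/\eta)^{k/p}$ points, such that any matrix $\Omega$ satisfying $\big|\|\Omega y\|_p^p-1\big|\le3\eta$ on $\mathcal N$ has the RIP.*

**Proof:** Since $p\le\min(1,\alpha)$, the function $\|x-y\|_\alpha^p$ is a metric. Its balls of radius $r$ in $\mathbb R^k$ have volume proportional to $r^{k/p}$.

For each set $T$ of $k$ indices, take a maximal family of unit vectors supported in $T$ with mutual distances greater than $\eta$. The balls of radius $\eta/2$ around them are disjoint and lie in the ball of radius $1+\eta/2$. The family therefore has at most $(1+2/\eta)^{k/p}\le(3/\eta)^{k/p}$ members. Let $\mathcal N$ be the union of these families.

Put $\Delta=\sup_{x\in S}\big|\|\Omega x\|_p^p-1\big|$, which is finite. For $x\in S$ supported in $T$, maximality gives $y\in\mathcal N$, also supported in $T$, with $\|x-y\|_\alpha^p\le\eta$. As $x-y$ is $k$-sparse,

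$$\big|\|\Omega x\|_p^p-\|\Omega y\|_p^p\big|\le\|\Omega(x-y)\|_p^p\le\eta(1+\Delta).$$

Hence $\Delta\le3\eta+\eta(1+\Delta)$, that is, $\Delta\le4\delta/(5-\delta)<\delta$. ∎

## 6. APPENDIX B

The concentration estimate used above is a standard Bernstein-type bound.

**Lemma 6.** *Let $W_1,\dots,W_M$ be independent copies of $W\ge0$, and let $t>0$. If $H\ge\max(t,Ee^W)$, then*

$$P\Big(\Big|\frac1M\sum_iW_i-EW\Big|>t\Big)\le2e^{-Mt^2/(16H)}.$$

**Proof:** For $|\lambda|\le1/2$, Taylor's formula and $W^2\le8e^{W/2}$ give

$$e^{\lambda W}\le1+\lambda W+\tfrac12\lambda^2W^2e^{W/2}\le1+\lambda W+4\lambda^2e^W .$$

Thus $Ee^{\lambda(W-EW)}\le e^{4H\lambda^2}$. Markov's inequality with $\lambda=\pm t/(8H)$ gives the result. ∎

## 7. REFERENCES

[1] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, vol. 53, pp. 307–323, 2006.

[2] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 035020, 2008.

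[3] D. Otero and G. R. Arce, "Generalized restricted isometry property for alpha-stable random projections," in *Proc. IEEE ICASSP*, 2011, pp. 3676–3679.

[4] W. B. Johnson and G. Schechtman, "Embedding $l_p^m$ into $l_1^n$," *Acta Math.*, vol. 149, pp. 71–85, 1982.

[5] G. Pisier, "On the dimension of the $l_p^n$-subspaces of Banach spaces, for $1\le p<2$," *Trans. Amer. Math. Soc.*, vol. 276, pp. 201–211, 1983.

[6] O. Friedland and O. Guédon, "Sparsity and non-Euclidean embeddings," arXiv:1107.0992, 2011.

[7] S. R. Krishnan, "Restricted quasiconvexity isometry property for symmetric $\alpha$-stable random matrices," arXiv:2507.02649, 2025.

[8] O. Guédon, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, "On the interval of fluctuation of the singular values of random matrices," arXiv:1509.02322, 2015.

[9] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, no. 23, pp. 12991–13008, 2015.

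[10] S. Dirksen, G. Lecué and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073, 2015.

[11] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*, Chapman & Hall, 1994.

[12] D. Ge, X. Jiang and Y. Ye, "A note on the complexity of $L_p$ minimization," *Math. Program.*, vol. 129, pp. 285–299, 2011.

[13] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz, 1986.

[14] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
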